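# The At-Risk Process under Generalized Censoring: A Double-Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many pieces a censoring cloud may have before the at-risk process behind the set-indexed Nelson-Aalen estimator loses its functional central limit theorem. On the unit square, suppose that the observable region is a random domain independent of the data, and that its two-point function and the survival function are Lipschitz. Let $N$ bound the number of components of the cloud and of the interior of its complement. For a given law of $N$, the theorem holds for all such models if and only if $xP(\log\log N>x)\to0$. In particular, the assumptions under which Carabarin Aguirre and Ivanoff stated it are not sufficient. We also find the worst-case uniform error for every law of $N$, with the sharp constant when it dominates the Gaussian fluctuations. The same results hold in higher dimensions, and under Hölder conditions, for unions of $N$ open convex sets.

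# 1 Introduction

In [6] and [7], Ivanoff and Merzbach developed a theory of survival analysis in which a data point $Y$ is seen only if it falls in a random set $\xi$, the complement of a cloud. Their Nelson-Aalen estimator weights each uncensored observation by the reciprocal of the at-risk process $Z_n(t)$. This process counts the individuals for whom $Y\ge t$ and $t\in\xi$.

Carabarin Aguirre and Ivanoff [3] approached the limit theory of the estimator on $[0,1]^2$ through a functional central limit theorem for $Z_n$ (their Lemma 4.6, and the first assertion of their Theorem 4.5). Their delta-method and bootstrap arguments both rest on it. Its attraction is that it restricts the geometry of the clouds only through a two-point condition, $P(s\in\xi,\ t\notin\xi)\le K|s-t|$. The proof appeals to a one-dimensional argument, Example 2.11.14 of [12]. On an interval, the two-point condition bounds the expected number of jumps. On a square it controls only the perimeter, and a set of small perimeter may have a great many pieces.

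Our first goal is to show that this difference matters. We construct stationary clouds, each a finite union of squares with arbitrarily small total perimeter, which satisfy the assumptions of [3] and for which the central limit theorem for $Z_n$ is false. The examples concern $Z_n$. They do not disprove the second assertion of Theorem 4.5 in [3], about the estimator itself, which evaluates $Z_n$ only at the data points.

Our second goal is to prove that these examples are extremal. Let $N$ bound the number of connected components of the cloud and of the interior of $\xi$, where $\xi$ is the closure of its interior. Under independence and the Lipschitz assumptions of [3], the central limit theorem holds whenever $xP(\log\log N>x)\to0$, regardless of the shapes of the components. Every law of $N$ that violates this condition admits a counterexample. Both statements come from matching bounds on the uniform error. We prove the same bounds in every dimension $d\ge2$, and for every Hölder exponent, when $N$ counts convex pieces. Counting components is no longer enough if the dimension is raised or the Lipschitz condition is weakened to a Hölder condition.

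Several general results are close to ours. The local conditions of Andersen, Giné, Ossiander and Zinn [1] and of Kuelbs, Kurtz and Zinn [10] place a supremum inside the probability. Here they would require a bound on the chance that the boundary of the cloud meets a small ball, which we do not assume. The criterion of Giné and Zinn [5] and Talagrand [11] says that a pregaussian class of sets is Donsker, subject to measurability, exactly when the logarithm of the number of its traces on the sample is $o_P(\sqrt n)$. For unions of $N$ rectangles, counting the cells of the arrangement then gives the sufficient condition $xP(\log N>x)\to0$, a whole logarithm away from the truth. For general convex or connected clouds no such deterministic count is available, since $n$ of them can produce all $2^n$ traces. Finally, Blanchard, Cohen and Kontorovich [2] studied binary processes on an abstract countable set. They showed that integrable covering numbers for the two-point metric imply the uniform law of large numbers, and they used examples on trees to show that no weaker covering condition does. Thus the insufficiency of two-point information on abstract index sets is known. Our contribution is the exact amount of geometric information that makes up for it.

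The paper is organized as follows. The model is described in §2. In §3 we construct the examples and prove the lower bound. The upper bound and the central limit theorem are proved in §4. In §5 we deduce the threshold and the sharp rates, and show where the count of components stops being useful.

# 2 Framework and Definitions

## 2.1 The Set-up

Let $T=[0,1]^d$ carry the coordinatewise order and the maximum norm $|\cdot|$. Interiors of subsets of $T$ are taken relative to $T$, and cubes have sides parallel to the axes. A closed set is a *domain* if it is the closure of its interior.

On a complete probability space, let $\xi$ be a random closed subset of $T$, and call $\rho=T\setminus\xi$ the *cloud*. Let $Y$ be a $T$-valued random variable independent of the cloud, with survival function $S(t)=P(Y\ge t)$. Put
$$V(t)=I_{\{t\in\xi\}},\qquad W(t)=I_{\{Y\ge t\}},\qquad X(t)=V(t)W(t).$$
A subscript $i$ indicates the $i$th of a sequence of independent copies of the model. The at-risk process and its normalization are
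$$Z_n(t)=\sum_{i=1}^nX_i(t),\qquad D_n=n^{-1/2}(Z_n-EZ_n).$$
These processes are jointly measurable, so their suprema are random variables. We write $\|\cdot\|$ for the norm of $l^\infty(T)$.

Throughout, $0<\alpha\le1$, $\alpha<d$, and
$$\theta=\frac d{d-\alpha}.$$
The only case excluded is $d=\alpha=1$, which is that of [12]. The setting of [3] is $d=2$, $\alpha=1$, $\theta=2$.

**Assumption 2.1** *The function $S$ is Lipschitz, and*
$$P(V(s)\ne V(t))\le K|s-t|^\alpha,\qquad s,t\in T.\tag{1}$$

Since $P(W(s)\ne W(t))=S(s)+S(t)-2S(s\vee t)$, the processes $W$ and $X$ also satisfy (1), with other constants.

The letter $C$ denotes constants that may depend on $d$, $\alpha$, $K$, the Lipschitz constant of $S$ and, in §3, a parameter $\varepsilon$. They never depend on $n$ or on the law of the variable $N$ introduced next.

## 2.2 The Size of a Cloud

Let $N$ be a random positive integer. It is regarded as part of the cloud, and so it is independent of $Y$.

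**Definition 2.2**

- *The cloud has* planar size at most $N$ *if $d=2$, $\alpha=1$, $\xi$ is a domain, and $\rho$ and $\xi^\circ$ have at most $N$ connected components in all.*
- *The cloud has* convex size at most $N$ *if $\rho=T\cap(O_1\cup\dots\cup O_N)$, where the $O_l$ are random open convex subsets of $\mathbf R^d$, possibly empty.*

The bounds will be expressed through
$$\Lambda=\log_\theta\log(eN),\qquad \Phi(n)=\min_{x\ge0}\{x+nP(\Lambda>x)\}.$$
The minimum exists by lower semicontinuity. Clearly $\Phi(n)\le n$ and $\Phi(n)=o(n)$.

**Lemma 2.3** *We have $\Phi(n)=o(\sqrt n)$ if and only if*
$$\lim_{x\to\infty}xP(\log\log N>x)=0.\tag{2}$$

**Proof:** Condition (2) is equivalent to $xP(\Lambda>x)\to0$. If it holds, the choice $x=\delta\sqrt n$ gives $\limsup\Phi(n)/\sqrt n\le\delta$ for every $\delta>0$. Conversely, considering $x\ge y$ and $x<y$ separately gives
$$\Phi(n)\ge\min\{y,nP(\Lambda>y)\},\qquad y>0.\tag{3}$$
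Take $n=\lceil y^2\rceil$, divide by $y$, and let $y\to\infty$. □

# 3 Clouds with Many Scales

## 3.1 The Construction

Fix $0<\varepsilon<1/2$ and an arbitrary law for $N$. Starting from $r_0=1$, define
$$\ell_k=r_{k-1}/2,\qquad r_k^{\,d-\alpha}=\varepsilon2^{-k}\ell_k^{\,d},\qquad k\ge1.$$
Then $r_k<\ell_k$ and $r_k\le2^{-k}$. Also $\log(1/r_k)\le\theta\log(1/r_{k-1})+Ck$, whence $\log(1/r_k)\le C\theta^k$.

Let $U_k$ be uniform on $[0,\ell_k)^d$, with $N,U_1,U_2,\dots$ independent. The cubes of *level* $k$ are the components of
$$G_k=U_k+\ell_k\mathbf Z^d+(0,r_k)^d.$$
At most $m_k=\sum_{j=1}^k(2+1/\ell_j)^d$ cubes of the first $k$ levels meet $T$. Let $L$ be the largest $k\ge0$ with $(2m_k+1)^d\le N$, and set
$$\rho=T\cap\bigcup_{k=1}^LG_k.\tag{4}$$
Since $N<(2m_{L+1}+1)^d$, we have $\log(eN)\le C\theta^L$. Hence, for a constant $c_0\ge0$,
$$L\ge\Lambda-c_0.\tag{5}$$

**Proposition 3.1** *The cloud (4) is the trace on $T$ of a stationary random set, and has the following properties.*

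1. *It is formed from at most $N$ cubes. Almost surely $\xi$ is a domain with Lebesgue-null boundary, and $\rho$ and $\xi^\circ$ have at most $N$ components in all.*
2. *The function $P(t\in\xi)$ is constant, $P(t\in\xi\mid N)\ge1-\varepsilon$, and (1) holds with $K=4d\varepsilon$.*
3. *If $\alpha=1$, the surface areas of the cubes add up to at most $2^{d+1}d\varepsilon$.*

**Proof:** Stationarity follows from the uniform shifts. There are at most $m_L\le N$ cubes, and the hyperplanes containing their faces divide $T$ into at most $(2m_L+1)^d\le N$ open cells. Every component of $\rho$ or $\xi^\circ$ contains a cell.

Almost surely, no such hyperplane is shared by two levels or contains a face of $T$. Let $t\in\xi$. For each $k\le L$, some coordinate of $t$ lies outside the corresponding projection of $G_k$, which is a union of separated open intervals. Whenever a coordinate of $t$ is an endpoint of one of these intervals, move it slightly away from that interval. The resulting point lies in $T$ and outside every $\overline{G_k}$, $k\le L$. Hence $\xi$ is a domain, and part 1 follows.

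Next, $P(t\in G_k)=(r_k/\ell_k)^d\le\varepsilon2^{-k}$. For $h>0$,
$$P\big(s\in G_k,\ s+[-h,h]^d\not\subseteq G_k\big)\le2d\min(h,r_k)\,r_k^{d-1}\ell_k^{-d}\le2d\varepsilon2^{-k}h^\alpha.$$
Summing over $k$ gives $P(t\in\rho\mid N)\le\varepsilon$ and
$$P\big(s\in\rho,\ \xi\cap(s+[-h,h]^d)\ne\emptyset\big)\le2d\varepsilon h^\alpha.\tag{6}$$
This proves part 2. For part 3, sum $(2/\ell_k)^d\cdot2d\,r_k^{d-1}$ over $k$. □

## 3.2 The Lower Bound

Whatever the shifts may be, every open cube of side at least $r_{k-1}$ contains a cube of level $k$. We can therefore steer a point into many clouds at once, by using a different individual at each level.

**Theorem 3.2** *Let $\rho$ be given by (4), and let $Y$ be independent of it with Lipschitz survival function. For all $n\ge2$,*
$$E\|Z_n-EZ_n\|\ge(1-2\varepsilon)\Phi(n)-C\log n.$$
*If (2) fails, and $T'\subseteq T$ is any nondegenerate closed cube on which $S$ is not identically zero, then $D_n$ does not converge in distribution to a tight limit in $l^\infty(T')$.*

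**Proof:** Let $h=n^{-2/\alpha}$, and suppose that $Q=t_0+[0,h]^d\subseteq T$. We first show that, with probability at least $1-C/n$,
$$\sqrt n\,\sup_{t\in Q}\big(D_n(t_0)-D_n(t)\big)\ge(1-2\varepsilon)S(t_0)\Phi(n)-C\log n.\tag{7}$$

Let $I=\{i\le n:X_i(t_0)=1\}$. For integers $j\ge0$ put
$$B_j=\#\{i\in I:L_i>j\},\qquad m=\min_{j\ge0}(j+B_j).$$
Choose $m$ members of $I$ with the largest values of $L_i$, and label them so that $L_{i_1}\le\dots\le L_{i_m}$. The inequality $B_{k-1}\ge m-k+1$ shows that $L_{i_k}\ge k$.

Let $k_n=\lceil\log_2(1/h)\rceil$, so that $r_{k_n}\le h$. For $k=k_n+1,\dots,m$ we can choose nested cubes in $Q$, the one with index $k$ being a cube of level $k$ of the cloud $\rho_{i_k}$. Thus some $t\in Q$ has $X_i(t)=0$ for at least $m-k_n$ members of $I$.

If $i\notin I$ and $X_i(t)=1$, then $W_i(t_0)=1$, because $t\ge t_0$. Consequently $t_0\in\rho_i$, while $\xi_i$ meets $Q$. By (6), the probability that this happens for some $i\le n$ is at most $C/n$. Moreover, $EZ_n$ varies by at most $Cnh^\alpha\le C$ on $Q$. So the left side of (7) is at least $m-C\log n$ with probability at least $1-C/n$.

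It remains to bound $m$. By (5) and Proposition 3.1, the binomial variable $B_j$ has mean at least $(1-\varepsilon)S(t_0)\,nP(\Lambda>j+c_0)$. Therefore
$$\mu:=\min_{j\ge0}(j+EB_j)\ge(1-\varepsilon)S(t_0)\Phi(n)-c_0.$$
Any binomial variable $B$ satisfies $Ee^{-\varepsilon B}\le e^{-\varepsilon(1-\varepsilon)EB}$. It follows that
$$Ee^{\varepsilon[(1-\varepsilon)\mu-m]}\le\sum_{j\ge0}Ee^{\varepsilon[(1-\varepsilon)(j+EB_j)-j-B_j]}\le\sum_{j\ge0}e^{-\varepsilon^2j}\le C.$$
By Markov's inequality, $m\ge(1-\varepsilon)\mu-\varepsilon^{-1}\log n$ with probability at least $1-C/n$. This proves (7).

For the first assertion take $t_0=0$, where $S(0)=1$. We have
$$\|D_n\|\ge\sup_{t\in Q}(D_n(0)-D_n(t))-D_n(0).$$
Take expectations, using $ED_n(0)=0$, the nonnegativity of the supremum, and $\Phi(n)\le n$.

For the second assertion let $t_0$ be the lower corner of $T'$, so that $S(t_0)>0$. By Lemma 2.3 and (7), along a subsequence the oscillation of $D_n$ on the shrinking cubes $Q$ exceeds a positive constant with probability tending to one. A tight limit would be Gaussian, and would force asymptotic equicontinuity for the standard deviation semimetric ([12], Example 1.5.10). That semimetric is at most $C|s-t|^{\alpha/2}$, which gives a contradiction. □

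**Example 3.3** Let $d=2$ and $\alpha=1$, let $Y$ be uniform on $T$, and choose $N$ with $P(\log\log N>x)\sim1/x$. The set $\xi$ is a domain with null boundary and is independent of $Y$. For the filtration that it generates together with $Y$, it is an anti-cloud in the sense of [3], and hence a $*$-anti-cloud. Proposition 3.1 gives Assumption 4.2 of [3]. Assumptions 4.3 and 4.4 of [3] hold because $S(t)=(1-t_1)(1-t_2)$ and $P(t\in\xi)$ is constant. By Theorem 3.2, Lemma 4.6 of [3] and the first assertion of its Theorem 4.5 fail for this model. □

# 4 A Functional Central Limit Theorem

We now show that no cloud of the same size behaves appreciably worse than (4).

**Theorem 4.1** *Suppose that Assumption 2.1 holds and that the cloud has planar or convex size at most $N$. Then*
$$E\|Z_n-EZ_n\|\le\Phi(n)+C\sqrt n.$$
*If (2) holds, $D_n$ converges in distribution in $l^\infty(T)$ to a tight mean-zero Gaussian process with continuous paths.*

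The proof treats three ranges of scales. Ordinary chaining works down to a mesh that is a power of $1/n$. Below that mesh, Lemma 4.2 shows that the scales at which different clouds affect the same point must be very sparse. Geometry enters only at the finest scales, through Lemma 4.4.

Let $t^{(j)}$ be obtained by rounding each coordinate of $t$ down to the set $\{0,2^{-j},\dots,1-2^{-j}\}$. The closed dyadic cubes $Q_j(t)=t^{(j)}+[0,2^{-j}]^d$ contain $t$ and decrease with $j$. Put
$$b=\log_2n,\qquad j_0=\lceil8b/\alpha\rceil.$$
By enlarging $C$, we may assume that $n$ exceeds any given constant.

**Lemma 4.2** *Under (1), the following holds with probability at least $1-1/n$. For all $t\in T$ and all $J\ge j_0$,*
$$\#\{i\le n:V_i(t^{(J)})\ne V_i(t^{(j_0)})\}\le\log_\theta(J/b)+C.$$

**Proof:** For integers $a>j_0$, let $w(a)=\alpha a-2b-2\log_2a$. For large $n$,
$$w(a)\ge\alpha a/2\ge b,\qquad nK2^{-\alpha a}\le a^{-2}2^{-w(a)}.$$
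Call a sequence $j_0<a_1\le\dots\le a_k$ *realized* if there are a point $t$ and distinct indices $i_1,\dots,i_k\le n$ such that
$$V_{i_l}(t^{(a_l)})\ne V_{i_l}(t^{(a_l-1)}),\qquad l=1,\dots,k.$$
These conditions involve $t$ only through $t^{(a_k)}$, which takes $2^{da_k}$ values. Write $s_k=\sum_{l\le k}w(a_l)$. By independence, the sequence is realized with probability at most $2^{da_k-s_k}\prod_la_l^{-2}$. So the probability that some realized sequence has $s_k>da_k+b$ is at most
$$2^{-b}\sum_{k\ge1}\Big(\sum_{a>j_0}a^{-2}\Big)^k\le1/n.$$

Exclude this event, and let $a_1,\dots,a_m$ be realized. Its initial segments are also realized, so $s_k\le da_k+b$ for every $k\le m$. Since $1-\alpha/d=1/\theta$,
$$s_{k-1}=s_k-\alpha a_k+2b+2\log_2a_k\le s_k/\theta+3b+2\log_2a_k.$$
Put $\sigma_k=s_k/b\ge k$. Using $a_k\le2b\sigma_k/\alpha$, we obtain $\sigma_{k-1}\le\sigma_k/\theta+C\sqrt{\sigma_k}$. Hence $\sqrt{\sigma_{k-1}}\le\theta^{-1/2}\sqrt{\sigma_k}+C$, and iteration gives
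$$\sqrt k\le\sqrt{\sigma_k}\le\theta^{-(m-k)/2}\sqrt{\sigma_m}+C_1,\qquad k\le m.$$
Let $k_0=\lceil(C_1+1)^2\rceil$. Either $m<k_0$, or $\theta^{m-k_0}\le\sigma_m\le da_m/b+1$. In both cases $m\le\log_\theta(a_m/b)+C$.

Finally, each index counted in the lemma changes value between $t^{(a-1)}$ and $t^{(a)}$ for some $a\in(j_0,J]$. Choosing one such $a$ for each index and sorting produces a realized sequence. □

For convex pieces we need to select points that depend on only a few clouds. Conditioning on the few objects that determine an extreme point is a familiar device in random sampling; see [4]. Part 1 below is standard. Part 2 is in the spirit of the bounds of Katona [8] and Kovalev [9] on the number of holes in a union of convex sets. We write $\prec$ for the lexicographic order and $\operatorname{lexmax}$ for the greatest point of a nonempty compact set in that order.

**Lemma 4.3** *Let $Q$ be a closed cube.*

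1. *If $A_1,\dots,A_m$ are closed and convex and $Q\cap\bigcap_lA_l$ is nonempty, then this set contains $\operatorname{lexmax}(Q\cap\bigcap_{l\in I}A_l)$ for some $I$ with $|I|\le d$.*
2. *If $O_1,\dots,O_m$ are open and convex and $Q\setminus\bigcup_lO_l$ is nonempty, then this set contains $\operatorname{lexmax}(F\cap\bigcap_{l\in I}\overline{O_l})$ for some $I$ with $|I|\le d$ and some face $F$ of $Q$, possibly $Q$ itself.*

**Proof:** For part 1, let $z=\operatorname{lexmax}(Q\cap\bigcap_lA_l)$. The convex sets $Q\cap A_l$ and $\{x:x\succ z\}$ have empty intersection. By Helly's theorem, so does a subfamily with at most $d+1$ members. It must include the last set, since the others contain $z$. The remaining members determine $I$.

For part 2, let $z$ be the lexicographically *least* point of the compact set $H=Q\setminus\bigcup_lO_l$. For each $l$ with $z\in\overline{O_l}$, choose $u_l$ such that $\langle u_l,x-z\rangle<0$ on $O_l$. Add to these vectors the inward normals of the facets of $Q$ through $z$. If $\langle u,y\rangle\ge0$ for every vector $u$ in this list, then $z+\delta y\in H$ for small $\delta>0$, and so $y\succeq0$.

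Apply Helly's theorem to the half-spaces $\{y:\langle u,y\rangle\ge0\}$ and the convex set $\{y:y\prec0\}$. It shows that a sublist of at most $d$ vectors has the same property. Let $I$ consist of the indices $l$ in the sublist, and let $F$ be the intersection of $Q$ with the facets in the sublist. The set $F\cap\bigcap_{l\in I}\overline{O_l}$ contains $z$. For any of its points $x$, the vector $y=z-x$ satisfies all the selected inequalities. Hence $x\preceq z$. □

**Lemma 4.4** *Suppose that (1) holds and that the cloud has planar or convex size at most $N$. There is a constant $\kappa$ with the following property. If $M\ge1$ and $2^{-J}\le(nM)^{-\kappa}$, then with probability at least $1-C/n$,*
$$\sup_{t\in T}\#\{i\le n:N_i\le M,\ V_i(t)\ne V_i(t^{(J)})\}\le C.$$
*The constants do not depend on $M$ or $J$.*

**Proof:** Write $\eta=2^{-J}$.

*Planar size.* In each component of $\rho$ and of $\xi^\circ$, *mark* the first rational point in a fixed enumeration. This choice is measurable, since connectivity can be tested with rational polygonal paths.

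For a dyadic square $R$ of side $r$, let $c_R$ be its lower corner, and let $3R$ and $7R$ be its concentric dilates. Let $\Gamma_R$ be the perimeter of the rectangle $3R\cap T$. Say that the cloud *cuts* $R$ if $\Gamma_R$ meets both $\rho$ and $\xi^\circ$. In that case $V$ takes each of its two values on an open arc of $\Gamma_R$. Every sufficiently fine subdivision of $\Gamma_R$ then has two consecutive points with different values. As $\Gamma_R$ has length at most $12r$, (1) with $\alpha=1$ and Fatou's lemma give
$$P(\text{the cloud cuts }R)\le12Kr.\tag{8}$$

We shall use the following observation: *if a cloud does not cut $R$ and has no mark in $3R$, then $V$ is constant on $R$.* Indeed, suppose that $R$ meets both $\rho$ and $\xi$. Since $\xi$ is a domain, $3R$ meets a component of $\rho$ and a component of $\xi^\circ$. Each has its mark outside $3R$, so each meets $\Gamma_R$ by connectedness.

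For $p\in T$, let $\mathcal W(p)$ be the family of dyadic squares $R$ of side at most $\eta$ with $p\in7R$. It contains at most 64 squares of each size. Let $\mathcal E_i(p)$ be the event that, for some $R\in\mathcal W(p)$, cloud $i$ cuts $R$ or $V_i(c_R)\ne V_i(p)$. Summing (1) and (8) over the sizes gives $P(\mathcal E_i(p))\le C\eta$.

Exclude the following two events:

- Some dyadic square of side $\eta$ is cut by three clouds. This has probability at most $\eta^{-2}(12Kn\eta)^3$.
- For some $l\le n$ with $N_l\le M$, some mark $p$ of cloud $l$, and some $i\ne l$, the event $\mathcal E_i(p)$ occurs. Conditioning on cloud $l$ bounds this probability by $Cn^2M\eta$.

With $\kappa=4$, both probabilities are at most $C/n$.

From now on consider only the clouds with $N_i\le M$, and their finitely many marks. Fix $t$ and write $Q_j=Q_j(t)$. There are three cases.

If $3Q_J$ contains no mark, the observation shows that all but two of the $V_i$ are constant on $Q_J$.

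If every $3Q_j$, $j\ge J$, contains a mark, then $t$ is itself a mark of some cloud $l$. Since $Q_J\in\mathcal W(t)$, we have $V_i(t)=V_i(t^{(J)})$ for $i\ne l$.

Otherwise, let $j>J$ be the first index for which $3Q_j$ contains no mark. Choose a mark $p\in3Q_{j-1}$, belonging to cloud $l$. Since $3Q_{j-1}\subseteq7Q_j\cap3Q_J$, both $Q_j$ and $Q_J$ belong to $\mathcal W(p)$. For $i\ne l$, the observation and the failure of $\mathcal E_i(p)$ give
$$V_i(t)=V_i(t^{(j)})=V_i(p)=V_i(t^{(J)}).$$
In each case there are at most two exceptional indices.

*Convex size.* Let $q=d+\lceil(d+1)/\alpha\rceil$. Fix a dyadic cube $Q$ of side $\eta$ with lower corner $c$, a value $v\in\{0,1\}$, and $q$ distinct indices. Let $\mathcal E$ be the event that there is a $t\in Q$ such that all these indices satisfy
$$N_i\le M,\qquad V_i(c)=v,\qquad V_i(t)=1-v.$$
We claim that
$$P(\mathcal E)\le CM^d(K\eta^\alpha)^{q-d}\le CM^d\eta^{d+1}.\tag{9}$$

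Suppose that $v=0$. Apply part 2 of Lemma 4.3 to all the pieces of the $q$ clouds. On $\mathcal E$, we may take $t$ to be one of at most $CM^d$ candidate points. Each candidate is specified by a face of $Q$ and at most $d$ pairs consisting of a cloud index and a piece number not exceeding $M$. It is a measurable function of at most $d$ clouds. Conditionally on those clouds, each of the others has different values at the candidate and at $c$ with probability at most $K\eta^\alpha$, independently. This proves (9) for $v=0$.

Suppose that $v=1$. Replace each piece $O$ by the closed convex subset $O^\gamma=\{x:\operatorname{dist}(x,O^c)\ge\gamma\}$. Let $\mathcal E_\gamma$ be the event $\mathcal E$ with the added requirement that $t$ belong to a shrunken piece of each of the $q$ clouds. Part 1 of Lemma 4.3 and the same conditioning give the bound (9) for $\mathcal E_\gamma$, uniformly in $\gamma$. Since $\mathcal E_\gamma$ increases to $\mathcal E$ as $\gamma\downarrow0$, the claim follows.

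Sum (9) over $Q$, $v$ and the choices of indices. The total is at most $Cn^qM^d\eta$, which is at most $C/n$ when $\kappa=q+1$. Outside these events, fewer than $2q$ indices are exceptional at any $t$. □

**Proof of Theorem 4.1:** Let $x$ attain the minimum defining $\Phi(n)$, and define $M\ge1$ by $\log(eM)=\theta^x$. Take
$$J=\max\{j_0,\lceil\kappa\log_2(nM)\rceil\}.$$
Then $J\le Cb\,\theta^x$, so $\log_\theta(J/b)\le x+C$. By Lemmas 4.2 and 4.4, with probability at least $1-C/n$,
$$\sup_t\sum_{i=1}^n|V_i(t)-V_i(t^{(j_0)})|\le x+\#\{i\le n:\Lambda_i>x\}+C.$$
The left side never exceeds $n$. Its expectation is therefore at most $\Phi(n)+C$.

The set $\{t:W(t)=0\}$ is formed from $d$ open half-spaces. The same argument, with convex size $d$, bounds the corresponding expectation for $W$ by $C$. Also $|EZ_n(t)-EZ_n(t^{(j_0)})|\le Cn2^{-\alpha j_0}\le C$. Since $X=VW$, we conclude that
$$E\sup_t|D_n(t)-D_n(t^{(j_0)})|\le\frac{\Phi(n)+C}{\sqrt n}.\tag{10}$$

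At level $j$ there are at most $2^{dj}$ increments $X(t^{(j)})-X(t^{(j-1)})$. Each is bounded by one and has variance at most $C2^{-\alpha j}$. Bernstein's inequality and a union bound give
$$E\max_t|D_n(t^{(j)})-D_n(t^{(j-1)})|\le C\big(\sqrt j\,2^{-\alpha j/2}+j/\sqrt n\big).$$
Adding these bounds to (10), we obtain, for $0\le k\le j_0$,
$$E\sup_t|D_n(t)-D_n(t^{(k)})|\le C\sum_{j>k}\sqrt j\,2^{-\alpha j/2}+\frac{\Phi(n)+C\log^2n}{\sqrt n}.\tag{11}$$
The case $k=0$, together with $E|D_n(0)|\le1$, proves the first assertion.

Under (2), let $n\to\infty$ and then $k\to\infty$ in (11). This verifies the finite-partition criterion for asymptotic tightness ([12], Theorem 1.5.6). The finite-dimensional distributions converge by the multivariate central limit theorem. The tight Gaussian limit has paths that are continuous for its standard deviation semimetric ([12], Example 1.5.10), and hence continuous on $T$. □

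# 5 Applications

Fix one of the two notions of size in Definition 2.2. In §5.1 and §5.2, a model is called *admissible* if it satisfies Assumption 2.1 and its cloud has size at most $N$. By Proposition 3.1, the clouds (4) are available for either notion.

## 5.1 The Threshold

Theorems 3.2 and 4.1 immediately give the following characterization.

**Corollary 5.1** *For a given law of $N$, the following are equivalent.*

1. *The process $D_n$ converges in distribution to a tight limit in $l^\infty(T)$ in every admissible model.*
2. *It does so in every admissible model in which $Y$ is uniform and the cloud is the trace of a stationary union of cubes.*
3. *We have $xP(\log\log N>x)\to0$ as $x\to\infty$.*

Thus $E\log\log(eN)<\infty$ is sufficient, whereas finiteness of $E(\log\log(eN))^p$ for all $0<p<1$ is not. Necessity refers to the whole class of admissible models: a particular cloud may have many pieces and still behave well.

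In particular, Lemma 4.6 of [3] becomes true when (2) is assumed for the number of components. This covers bivariate right censoring, products of a fixed number of observation intervals, and lower layers that are domains. In each of these cases $N$ is bounded.

## 5.2 Rates of Convergence

For uniform $Y$ and the cloud (4), the value at a single interior point already contributes order $\sqrt n$ to the expected error. The worst-case order of $E\|Z_n-EZ_n\|$ is therefore
$$\sqrt n+\Phi(n).$$
For each law of $N$, one model attains this order for all $n$.

**Example 5.2** If $P(\log\log N>x)\asymp x^{-\beta}$ with $0<\beta<1$, then $\Phi(n)\asymp n^{1/(1+\beta)}$. The worst-case uniform error of $Z_n/n$ is then of order $n^{-\beta/(1+\beta)}$. For $\beta=1$ the error has the usual order $n^{-1/2}$, although the central limit theorem can fail.

Since $\Phi(n)=o(n)$, the uniform law of large numbers (Corollary 4.7 of [3]) holds in every admissible model. It can be arbitrarily slow. Given $\delta_n\downarrow0$, choose $N$ with $P(\Lambda>n)\ge\delta_n$ for large $n$. Then (3) gives $\Phi(n)\ge n\delta_n$ for those $n$. □

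When $N$ is deterministic, $\Phi(n)=\min(n,\Lambda)$, and we obtain an exact asymptotic formula.

**Corollary 5.3** *Fix $K>0$ and a Lipschitz survival function. Let $n\to\infty$, and let $N=N(n)$ be deterministic with $(\log\log N)/\sqrt n\to\infty$. Then*
$$\sup E\|Z_n-EZ_n\|\sim\min\left\{n,\ \frac{\log\log N}{\log\big(d/(d-\alpha)\big)}\right\},$$
*where the supremum is over all clouds of size at most $N$ satisfying (1).*

**Proof:** The constants in Theorems 3.2 and 4.1 do not depend on $N$, and $\sqrt n=o(\Phi(n))$. The cloud (4) satisfies (1) when $4d\varepsilon\le K$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. □

On the unit square with a Lipschitz two-point function, this worst-case error is $\min(n,\log_2\log N)$ to first order.

## 5.3 Connected Clouds

The planar argument used both $d=2$ and $\alpha=1$. Neither restriction can be relaxed.

**Proposition 5.4** *Suppose that $d\ge3$, or that $d=2$ and $\alpha<1$. There is a model satisfying Assumption 2.1 in which $\xi$ is a domain, $\inf_tP(t\in\xi)>0$, and each of $\rho$ and $\xi^\circ$ has at most one component, but $D_n$ has no tight limit in distribution in $l^\infty(T)$.*

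**Proof:** Since $\alpha<d-1$, we may construct the cloud (4) in dimension $d-1$. Call it $\rho'$ and its complement $\xi'$. Use a law of $N$ that violates (2) and has $P(N=1)>0$. Independently, let $U$ and $U'$ be uniform on $(0,1/3)$ and $(2/3,1)$ respectively. Put $\xi=T$ if $N=1$, and otherwise
$$\xi=\big([0,1]^{d-1}\times[0,U]\big)\cup\big(\xi'\times[0,U']\big).$$
This is a domain, and $P(t\in\xi)\ge P(N=1)$. Every point of $\xi^\circ$ is joined vertically within $\xi^\circ$ to the bottom slab. Every point of $\rho$ is joined vertically within $\rho$ to the top slab. So each set has at most one component.

If $V(s)\ne V(t)$, then either $\xi'$ contains exactly one of the projections of $s$ and $t$, or one of $U,U'$ lies between $s_d$ and $t_d$. This gives (1).

Let $Y$ be uniform on $[1/2,1]^d$. Since $\rho'$ is empty when $N=1$, the section of $\xi$ at $t_d=1/2$ is always $\xi'$. On that section, $Z_n$ is the at-risk process of the $(d-1)$-dimensional model. By Theorem 3.2 the restriction of $D_n$ has no tight limit, and so neither does $D_n$. □
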